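# Tuned Adam Can Have Any Stochastic First-Order Oracle Complexity Curve in the Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** Experiments and upper bounds suggest that the number of steps needed by adaptive moment estimation (Adam) is decreasing and convex in the batch size, and that its stochastic first-order oracle (SFO) complexity is convex and minimized at one critical batch size. We show that none of these properties holds in general, even for computing the mean of real numbers by least squares. We first prove that, for arbitrary sufficiently large integers $K_1,\dots,K_N$, there is one training set on which Adam needs exactly $K_b$ steps with batch size $b$, for every $b\le N$. Here, separately for each $b$, the constant learning rate is tuned over $(0,\infty)$ and the other hyperparameters are tuned over any given compact set with $\beta_1<\sqrt{\beta_2}<1$. Next, we prove the same statement for tuned bounded learning rate schedules. Finally, we observe that the number of steps of stochastic gradient descent (SGD) and of the momentum method (Momentum) is nonincreasing on these problems. The data distributions differ from a given symmetric one only by an arbitrarily small fraction of outliers.

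## 1 Introduction

### 1.1 Background

Let $K(b)$ be the number of steps that an optimizer with batch size $b$ needs to reach a given precision. The product $K(b)b$ is its *SFO complexity*. Measurements on neural networks [9, 12, 15] show a common pattern: $K(b)$ is first inversely proportional to $b$ and then levels off. This pattern has been derived for SGD under interpolation [8] and for a noisy quadratic model [15]. The curves of different tuned optimizers can cross [3].

Iiduka [6] analyzed SGD, Momentum, and Adam [7] with a constant learning rate and hyperparameters close to one. He bounded a variational inequality measure by $C_1/K+C_2/b+C_3$. Equating this bound with the precision $\epsilon$ gives

$$K(b)=\frac{C_1b}{(\epsilon-C_3)b-C_2}.\tag{1.1}$$

Where (1.1) is positive, it is decreasing and convex, and $K(b)b$ is convex with a unique minimizer, the *critical batch size*. For Adam, the analysis assumes that the second moment estimate never decreases.

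Without that assumption, Adam can miss the minimizer [11], even with a large batch [13]. Its possible limits are zeros of an averaged vector field [4]. The closest work to ours is [5]. It bounds the bias by $O(1/b)$ on strongly convex problems, assuming bounded iterates. For least squares with two-point data, it shows that Adam converges to the minimizer for all batch sizes exactly when the data are symmetric. In [16], convergence to a neighborhood of the stationary points is proved above a threshold for $\beta_2$ that decreases with the batch size. These guarantees improve as $b$ grows, but they do not determine the curve $K(b)$ of a fixed problem.

### 1.2 Motivation

#### 1.2.1 Actual number of steps

Formula (1.1) describes an upper bound, whereas experiments measure the actual number of steps. Our first question is which properties of (1.1) hold for the actual number of steps of unmodified Adam. An irregular curve caused by a poor learning rate would say little, so we tune the optimizer separately for every batch size.

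#### 1.2.2 Critical batch size

Critical batch sizes are estimated from problem constants [6], from the gradient noise [9], or from runs on a grid of batch sizes [12]. Our second question is whether such information determines the batch size that minimizes SFO complexity.

### 1.3 Contribution

Table 1 compares our results with (1.1).

**Table 1.** Relationship between the batch size and the number of steps. The last two rows concern one-dimensional least squares.

| Optimizer | Quantity | Shape of $K(b)$ |
|---|---|---|
| SGD, Momentum, Adam with nondecreasing $\hat v_k$ [6] | Upper bound | Decreasing and convex |
| SGD, Momentum (Proposition 3.1) | Actual, tuned | Nonincreasing |
| Adam (Theorem 3.1) | Actual, tuned | Any integers $\ge C/\epsilon$, or $\infty$, for $b\le N$ |

#### 1.3.1 Actual number of steps

Every finite sequence of sufficiently large integers is exactly the curve of tuned Adam on some training set. There is no restriction on the ratios of its terms.

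The construction starts from the observation in [11] that Adam underweights rare large gradients. The new ingredient is a family of outliers that can cancel inside a batch. It lets us position the equilibrium of Adam independently for each batch size, and almost identically for all hyperparameters. The form of our statement is modeled on the theorem that every nonincreasing convergence curve occurs for GMRES [2]. Our moment estimates follow the averaging method of stochastic approximation [1], with the resampling device of [14].

#### 1.3.2 Critical batch size

Every nonempty subset of $\{1,\dots,N\}$ can be the set of minimizers of SFO complexity over that range. All these curves occur with the same precision, the same initial distance, and common bounds on the data and the gradient variance.

## 2 Least Squares and Deep Learning Optimizers

### 2.1 One-dimensional least squares

Write $[N]:=\{1,\dots,N\}$. For a compactly supported distribution $\mu$ on $\mathbb R$, let

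$$f(\theta):=\tfrac12\mathbb E_{Z\sim\mu}[(\theta-Z)^2],\qquad \theta^\star:=\mathbb E[Z],\qquad \sigma^2:=\operatorname{Var}Z.$$

A finite training set corresponds to its empirical distribution. We use the performance measure of [6] at the minimizer:

$$\mathrm{VI}(K):=\frac1K\sum_{k=1}^K\mathbb E[f'(\theta_k)(\theta_k-\theta^\star)]=\frac1K\sum_{k=1}^K\mathbb E[(\theta_k-\theta^\star)^2].$$

Here it equals both the average squared gradient and twice the average excess loss.

### 2.2 Deep learning optimizers

#### 2.2.1 Conditions

At step $k$, the optimizer draws $b$ fresh independent samples from $\mu$. If $\xi_k$ is their mean, the stochastic gradient is $\theta_k-\xi_k$. It is unbiased and has variance $\sigma^2/b$.

#### 2.2.2 Adam

Given hyperparameters $h=(\beta_1,\beta_2,\delta)$, learning rates $\alpha_k$, and $m_{-1}=v_{-1}=0$, Adam computes

$$
\begin{aligned}
m_k&=\beta_1m_{k-1}+(1-\beta_1)(\theta_k-\xi_k),&\hat m_k&=m_k/(1-\beta_1^{k+1}),\\
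v_k&=\beta_2v_{k-1}+(1-\beta_2)(\theta_k-\xi_k)^2,&\hat v_k&=v_k/(1-\beta_2^{k+1}),\\
U_k&=\hat m_k/(\sqrt{\hat v_k}+\delta),&\theta_{k+1}&=\theta_k-\alpha_kU_k,
\end{aligned}
$$

with $0/0:=0$. The case $\delta=0$ is Algorithm 1 of [6]. Momentum uses $U_k=\hat m_k$, and SGD is Momentum with $\beta_1=0$.

#### 2.2.3 Tuning

Fix $A\ge1$ and a nonempty compact set

$$\mathcal H\subset\{(\beta_1,\beta_2,\delta):0\le\beta_1<\sqrt{\beta_2}<1,\ \delta\ge0\}.$$

We consider two modes of tuning.

- $K_{\rm const}(b)$ is the least $K\ge1$ such that $\mathrm{VI}(K)\le\epsilon$ for some $h\in\mathcal H$ and some constant learning rate $\alpha\in(0,\infty)$.
- $K_{\rm sched}(b)$ is the least $K\ge1$ such that $\mathrm{VI}(K)\le\epsilon$ for some $h\in\mathcal H$ and some deterministic $\alpha_0,\dots,\alpha_{K-1}\in[0,A|\theta_0-\theta^\star|]$.

The value is $\infty$ if there is no such $K$. The tuning may depend on $\mu$, $b$, and $\epsilon$.

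## 3 Our Results

The proof of the following theorem is in Appendix A.

**Theorem 3.1.** *Fix $\mathcal H$, $A$, an integer $N\ge1$, numbers $\rho\in(0,1/100]$ and $p_0\in(0,1)$, and a distribution $\mu_0$ on $[-1,1]$ that is symmetric about zero and has a bounded density. There are $C,\epsilon_0>0$ such that the following holds for all $\epsilon\in(0,\epsilon_0]$ and all*

$$K_1,\dots,K_N\in\{K\in\mathbb N:K\ge C/\epsilon\}\cup\{\infty\}.$$

*In each statement, Adam starts at $\theta_0=\theta^\star+\sqrt{\epsilon/\rho}$.*

(i) [Tuned constant learning rate] *There is a distribution $\mu=(1-p)\mu_0+p\mu_1$ on $[-C,C]$, with $p\le p_0$, such that*

$$K_{\rm const}(b)=K_b\quad\text{for all }b\in[N].$$

(ii) [Tuned schedule] *There is a distribution of the same form such that $K_{\rm sched}(b)=K_b$ for all $b\in[N]$.*

(iii) [Finite training set] *Suppose that all $K_b$ are finite, and draw $z_1,z_2,\dots$ independently from the distribution in* (i) *or* (ii). *Almost surely, for all large $n$, the corresponding equalities hold for the training set $(z_1,\dots,z_n)$.*

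These problems satisfy conditions (C1)–(C3) of [6]. By Lemma A.4, they also satisfy its assumptions (A1) and (A2) of bounded gradients and bounded iterates. We do not impose $\hat v_{k+1}\ge\hat v_k$, so there is no contradiction with the bound in [6]. The theorem shows that, without this assumption, none of the shape properties of (1.1) carries over to the actual complexity.

### 3.1 Actual number of steps

We outline the construction. The data are

$$Z=X+LY+\lambda s(Y).$$

Here $X\sim\mu_0$, and $Y$ is a symmetric integer label that is usually zero. The number $L$ is large, $\lambda=\sqrt{\epsilon/\rho}$ is small, and $s$ is an even function with $\mathbb E[s(Y)]=0$. Thus $\theta^\star=0$.

If the labels in a batch do not sum to zero, the gradient is huge, and normalization almost erases the small shift $\lambda s(Y)$. Adam therefore responds to this shift mainly in batches whose labels cancel. Lemma A.3 shows that, for all $h\in\mathcal H$, its equilibrium is close to

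$$\lambda w_b,\qquad w_b:=\mathbb E[s(Y_1)\mid Y_1+\dots+Y_b=0].$$

Each larger batch size permits a new way of cancelling, which makes $w_1,\dots,w_N$ freely adjustable. When $w_b=0$, Adam reaches the precision in $O(1/\epsilon)$ steps. When $w_b$ is large, it never does. An intermediate value theorem in $N$ variables then attains all the targets at once.

The next elementary proposition shows that both the normalization and the restriction to finitely many batch sizes are needed.

**Proposition 3.1.** *Let $\mu$ be compactly supported and $\theta_0\ne\theta^\star$.*

(i) *For SGD and Momentum, tuned over any set of parameters independent of $b$, the number of steps is nonincreasing in $b$.*

(ii) *If $\mathcal H$ contains a point with $\delta=0$, then $K_{\rm const}(b)=K_{\rm sched}(b)=1$ for all $b\ge4\sigma^2/\epsilon$.*

### 3.2 Critical batch size

**Corollary 3.1.** *Let $\emptyset\ne S\subset[N]$ and let $M\ge2$ be an integer. For either mode of tuning, there is a finite training set on which $K(b)b$ takes one value for all $b\in S$ and exactly $M$ times that value for all $b\in[N]\setminus S$.*

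To see this, take a multiple $T$ of $N!$ with $T\ge NC/\epsilon$. Apply Theorem 3.1 with $K_b=T/b$ on $S$ and $K_b=MT/b$ elsewhere.

## 4 Examples

Take $N=2^{16}$, which covers the batch sizes tested in [6], and

$$\mathcal H=[0,0.99]\times[0.99,0.9999]\times[0,1],$$

which contains the default setting of Adam. With $T$ as above, Theorem 3.1 gives the following examples.

1. There is a training set with $K(b)=Tb$ for $b\le N$. Doubling the batch size doubles the number of steps.
2. There is a distribution on which, for $b\le N$, tuned Adam reaches the precision exactly when $b$ is prime.
3. There is a training set with $K(b)=10^6T/b$ for every $b\le N$ except $b=1000$, where $K(b)=T/b$. All other batch sizes in this range show perfect scaling and give no sign of the millionfold saving.

These are consequences of the theorem, not experiments. The proof requires a very small $\epsilon_0$, and we do not claim that such curves are typical in practice.

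## 5 Conclusion and Future Work

On one-dimensional least squares, the number of steps of tuned Adam can be prescribed exactly on any finite range of batch sizes, provided that the targets are at least $C/\epsilon$. Hence strong convexity, smoothness, bounded noise, and hyperparameters close to one do not imply a monotone number of steps, a convex SFO complexity, or a unique critical batch size.

Two questions remain open. One is how large $\epsilon_0$ can be as a function of $N$. The other is which curves occur when $\beta_1$ and $\beta_2$ are tuned over all of $[0,1)$.

## A Appendix

Fix $h_0\in\mathcal H$, and fix $r\in(0,1)$ with $r\ge\max\{\beta_1/\sqrt{\beta_2},\sqrt{\beta_2}\}$ on $\mathcal H$. Choose $p\in(0,p_0]$ with $(1-p)^N\ge\sqrt r$. By compactness, $\beta_2$ is bounded away from $0$ and $1$ on $\mathcal H$. Put $\lambda:=\sqrt{\epsilon/\rho}$.

Constants $C$ and those in $O(\cdot)$ may depend on the fixed quantities of Theorem 3.1 and, unless stated otherwise, on $L$. They never depend on $\lambda$, $s$, $w$, $b\in[N]$, $h\in\mathcal H$, the step index, or the learning rates.

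### A.1 Lemmas

**Lemma A.1.** *There are a symmetric random variable $Y\in\{-N,\dots,N\}$ with $\mathbb P(Y\ne0)=p$ and a linear map $w\mapsto\tilde s_w$ from $\mathbb R^N$ to even functions such that, for independent copies $Y_i$ of $Y$,*

$$\mathbb E[\tilde s_w(Y)]=0,\qquad \mathbb E[\tilde s_w(Y_1)\mid Y_1+\dots+Y_b=0]=w_b\quad(b\in[N]).$$

*Proof.* Let $\mathbb P(|Y|=j)=t$ for $2\le j\le N$, and $\mathbb P(|Y|=1)=p-(N-1)t$. Put $\Sigma_b:=Y_1+\dots+Y_b$. For an even $s$, put $\pi_j:=s(j)\mathbb P(|Y|=j)$. By symmetry,

$$\mathbb E[s(Y_1)\mathbf 1_{\Sigma_b=0}]=\sum_{j=0}^N\mathbb P(\Sigma_{b-1}=j)\pi_j\quad(b\in[N]),\qquad\mathbb E[s(Y)]=\sum_{j=0}^N\pi_j.$$

At $t=0$, the matrix of these $N+1$ linear forms in $\pi$ is lower triangular, with diagonal $1,p/2,\dots,(p/2)^{N-1},1$. It is therefore invertible for some small $t>0$. Solve for $\pi$ with right-hand sides $w_b\mathbb P(\Sigma_b=0)$ and $0$, and recover $s$ from $\pi$. ∎

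Let $X\sim\mu_0$ be independent of $Y$, and let $L\ge2N$. For an even $s$ with $\mathbb E[s(Y)]=0$ and $\lambda|s|_\infty\le1$, consider

$$Z=X+LY+\lambda s(Y),\qquad |Z|\le R:=NL+2.\tag{A.1}$$

Then $\theta^\star=0$ and $\theta_0=\lambda$. Translating the data and $\theta_0$ by $-\lambda s(0)$ leaves $\mathrm{VI}$ unchanged and gives the mixture form in Theorem 3.1.

Draw independent batches for all $k\in\mathbb Z$; those with $k<0$ are used only in the analysis. Write $\xi_k=\xi_k^0+\lambda\zeta_k$, where $\xi^0_k$ and $\zeta_k$ are the batch means of $X+LY$ and $s(Y)$. Both $\xi_k$ and $\xi_k^0$ have densities bounded by $C$, because the batch mean of $X$ does.

For a sequence $g=(g_j)_{j\ge0}$, define

$$\|g\|^2:=(1-\beta_2)\sum_j\beta_2^jg_j^2,\qquad m(g):=(1-\beta_1)\sum_j\beta_1^jg_j,\qquad u(g):=\frac{m(g)}{\|g\|+\delta}.$$

We have

$$\beta_1^j|g_j|\le Cr^j\|g\|.\tag{A.2}$$

Hence $m$ is a bounded linear functional, $|u|\le C$, and $\|D^iu(g)\|\le C\|g\|^{-i}$ for $i=1,2$ and $g\ne0$. It follows that

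$$
\begin{aligned}
|u(g')-u(g)|&\le C\|g'-g\|/\|g\|,\\
|u(g')-u(g)-Du(g)(g'-g)|&\le C\|g'-g\|^2/\|g\|^2,\\
\|Du(g')-Du(g)\|&\le C\|g'-g\|/\min\{\|g\|,\|g'\|\}^2.
\end{aligned}\tag{A.3}
$$

Indeed, use Taylor's theorem if $\|g'-g\|\le\|g\|/2$, and the triangle inequality otherwise.

The update with the parameter frozen at $\theta$, and its mean, are defined by

$$\gamma_k(\theta):=(\theta-\xi_{k-j})_{j\ge0},\qquad u_k(\theta):=u(\gamma_k(\theta)),\qquad\Phi(\theta):=\mathbb E[u_k(\theta)].$$

Up to sign, $\Phi$ is the Adam vector field of [4]. We write $u_k^0$ and $\Phi_0$ for the case $s=0$.

**Lemma A.2.**

(a) *Each moment of $\Lambda_k:=1+\sup_\theta\|\gamma_k(\theta)\|^{-1}$ is bounded by a constant. Moreover, $|\Phi'|+|\Phi''|\le C$ and $|\Phi-\Phi_0|+|\Phi'-\Phi_0'|\le C\lambda|s|_\infty$.*

(b) *For integers $i\le k$, let*

$$\Delta_{k,i}(\theta):=\mathbb E[u_k(\theta)\mid\xi_i,\dots,\xi_k]-\mathbb E[u_k(\theta)\mid\xi_{i+1},\dots,\xi_k].$$

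*Then $u_k-\Phi=\sum_{i\le k}\Delta_{k,i}$, and $\sup_\theta(|\Delta_{k,i}|+|\Delta'_{k,i}|)$ has $L^4$ norm at most $Cr^{k-i}$.*

*Proof.* (a) Fix $n$. If $\|\gamma_k(\theta)\|\le t$ for some $\theta$, then $|\xi_{k-j}-\xi_k|\le C_nt$ for all $j\in[n]$. By the density bound, this has probability at most $C_n't^n$, which gives the moment bounds. The remaining claims follow from $|u_k'|\le C\Lambda_k$, $|u_k''|\le C\Lambda_k^2$, and (A.3).

(b) Replacing $\xi_i$ by an independent copy changes $\gamma_k(\theta)$ by at most $Cr^{k-i}$ in norm. By (A.3), it changes $u_k$ and $u_k'$ by at most $Cr^{k-i}(\Lambda_k+\tilde\Lambda_k)^2$, where $\tilde\Lambda_k$ has the law of $\Lambda_k$. The function $\Delta_{k,i}$ is the conditional expectation of this difference given $\xi_i,\dots,\xi_k$, so Jensen's inequality gives the bound. The series thus converges uniformly in $\theta$ almost surely. Martingale convergence identifies its sum. ∎

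From now on, "$\lambda$ is small" means that $\lambda(1+|w|_\infty)^2$ is below a suitable constant.

**Lemma A.3.** *There are $L$, $\kappa>0$, and a linear map $w\mapsto s_w$ into even functions of mean zero with the following property. If $s=s_w$ and $\lambda$ is small, then $\Phi$ has a zero $\bar\theta$ satisfying*

$$|\bar\theta-\lambda w_b|\le\lambda|w|_\infty/40,\qquad(\theta-\bar\theta)\Phi(\theta)\ge\kappa(\theta-\bar\theta)^2\quad(|\theta|\le R+1).\tag{A.4}$$

*For $h=h_0$, we have $|\bar\theta-\lambda w_b|\le C\lambda^2|w|_\infty^2$. For all $h\in\mathcal H$, the numbers*

$$c:=\Phi'(\bar\theta),\qquad\tau:=\sum_{l\in\mathbb Z}\mathbb E[u_l(\bar\theta)u_0(\bar\theta)]$$

*satisfy $\kappa\le c\le C$ and $1/C\le\tau\le C$.*

*Proof.* **Step 1: Linearization.** Let $g_j:=-\xi^0_{-j}$. We have

$$\partial_ju(g)=\frac{(1-\beta_1)\beta_1^j}{\|g\|+\delta}-\frac{m(g)(1-\beta_2)\beta_2^jg_j}{\|g\|(\|g\|+\delta)^2}.$$

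Negating all the $X$ and $Y$ in one batch preserves their law and changes the sign of one $g_i$. It does not change $\|g\|$ or any $\zeta_k$, since $s$ is even. Thus the terms $g_ig_j$ with $i\ne j$ vanish in expectation, and

$$\mathbb E[\partial_ju(g)]=\mathbb E[\omega_j],\qquad\mathbb E[\partial_ju(g)\zeta_{-j}]=\mathbb E[\omega_j\zeta_{-j}],$$

where

$$\omega_j:=\frac{(1-\beta_1)\beta_1^j}{\|g\|+\delta}\left(1-\frac{(1-\beta_2)\beta_2^jg_j^2}{\|g\|(\|g\|+\delta)}\right)\ge0.$$

Since $\Phi_0$ is odd, (A.3) gives

$$c_0:=\Phi_0'(0)=\sum_j\mathbb E[\omega_j],\qquad\Phi(0)=-\lambda\sum_j\mathbb E[\omega_j\zeta_{-j}]+O(\lambda^2|s|_\infty^2).\tag{A.5}$$

**Step 2: Choice of $L$.** In this step, constants do not depend on $L$. Let $s=\tilde s_w$, and let $Q_j$ be the event that the labels in batch $-j$ sum to zero.

On $Q_j$, the weight $\omega_j$ is a function of the $X$ values of that batch and of the other batches. These are independent of the labels of batch $-j$. Lemma A.1 and exchangeability therefore give

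$$\mathbb E[\omega_j(\zeta_{-j}-w_b)\mathbf 1_{Q_j}]=0.$$

Outside $Q_j$, we have $|g_j|\ge L/N-1\ge L/(2N)$, so (A.2) gives $\omega_j\le Cr^j/L$. Hence

$$\Big|\sum_j\mathbb E[\omega_j\zeta_{-j}]-c_0w_b\Big|\le C|w|_\infty/L.$$

To bound $c_0$ from below, put $J:=\lceil\log(NL+1)/\log(1/r)\rceil+2$. The event that all labels in batches $0,-1,\dots,-(J-1)$ vanish has probability at least

$$(1-p)^{NJ}\ge r^{J/2}\ge1/(C\sqrt L).$$

On this event, $\|g\|^2\le1+\beta_2^J(NL+1)^2\le2$. The bracket in $\omega_0$ is at least $(1-\beta_2)\beta_2g_1^2/\|g\|^2$, so $\omega_0\ge g_1^2/C$ there. The conditional mean of $g_1^2$ is $\operatorname{Var}(X)/b$. Thus $c_0\ge1/(C\sqrt L)$.

Define a linear map $\Gamma_h$ on $\mathbb R^N$ by $(\Gamma_hw)_b:=c_0^{-1}\sum_j\mathbb E[\omega_j\zeta_{-j}]$, computed with batch size $b$. We have shown that $|\Gamma_hw-w|_\infty\le C|w|_\infty/\sqrt L$. Fix $L$ so large that $\Gamma_{h_0}$ is invertible and

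$$|\Gamma_h\Gamma_{h_0}^{-1}w-w|_\infty\le|w|_\infty/80\qquad(h\in\mathcal H,\ w\in\mathbb R^N).$$

Set $s_w:=\tilde s_{\Gamma_{h_0}^{-1}w}$.

**Step 3: The zero.** With the other entries fixed, $g_j/(\|g\|+\delta)$ is almost surely an odd, strictly increasing function $\psi$ of $g_j$. For symmetric $\xi$ and $\theta>0$,

$$\mathbb E[\psi(\theta-\xi)]=\tfrac12\mathbb E[\psi(\theta-\xi)-\psi(-\theta-\xi)]>0.$$

Summing over $j$ gives $\theta\Phi_0(\theta)>0$ for $\theta\ne0$.

For small $\lambda$, Lemma A.2(a) gives $\Phi'\ge c_0/2$ on a fixed neighborhood of zero. On the rest of $[-R-1,R+1]$, the function $|\Phi_0|$ is bounded below, by continuity in $(\theta,h)$ and compactness. So $\Phi$ has the sign of $\theta$ there and is bounded away from zero. This gives a zero $\bar\theta=O(\lambda|w|_\infty)$, the second part of (A.4), and $\kappa\le c\le C$. By (A.5) and Lemma A.2(a),

$$\bar\theta=\lambda(\Gamma_h\Gamma_{h_0}^{-1}w)_b+O(\lambda^2|w|_\infty^2),$$

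which gives both estimates of $\bar\theta$.

**Step 4: The variance.** For $l<k$, the variable $u_l(\bar\theta)$ has mean zero and is independent of $\xi_{l+1},\dots,\xi_k$. Therefore

$$\mathbb E[u_l(\bar\theta)u_k(\bar\theta)]=\sum_{i\le l}\mathbb E[u_l(\bar\theta)\Delta_{k,i}(\bar\theta)]=O(r^{k-l}),\tag{A.6}$$

and $\tau\le C$. By (A.3), each term of $\tau$ is within $O(\lambda|w|_\infty)$ of its value for $s=0$. With (A.6), this shows that $\tau$ tends uniformly, as $\lambda|w|_\infty\to0$, to

$$\tau_0=\lim_{n\to\infty}\frac1n\mathbb E\Big[\Big(\sum_{k=1}^nu_k^0(0)\Big)^2\Big].$$

Given all $|\xi_j^0|$, the inner sum is a linear combination of the independent symmetric signs of the $-\xi_j^0$. For $j\in[n]$, the coefficient is at least $(1-\beta_1)|\xi_j^0|/(R+\delta)$. Hence $\tau_0\ge1/C$. ∎

We now fix $L$, take $s=s_w$, and turn to the actual iterates.

**Lemma A.4.** *Suppose that $0\le\alpha_k\le a$ for all $k$.*

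(a) *$|U_k|\le C$ and $|\theta_k|\le R+Ca$.*

(b) *If $a\le1$, then $|U_k-u_k(\theta_k)|\le C\Lambda_k(a+r^k)$.*

(c) *For each fixed $k$, $\mathbb E[U_k]\to0$ uniformly as $a+\lambda(1+|w|_\infty)\to0$.*

*Proof.* Let $g^{(k)}:=(\theta_k-\xi_k,\dots,\theta_0-\xi_0,0,0,\dots)$. Then

$$U_k=\frac{\sqrt{1-\beta_2^{k+1}}}{1-\beta_1^{k+1}}\cdot\frac{m(g^{(k)})}{\|g^{(k)}\|+\delta\sqrt{1-\beta_2^{k+1}}}=(1+O(r^k))\,u(g^{(k)}).$$

(a) By (A.2), the entry of lag $l$ contributes at most $Cr^l$ to $U_k$ in absolute value. Suppose that $\theta_i\le R$ and $\theta_{i+1},\dots,\theta_k>R$. The gradients at steps $i+1,\dots,k$ are positive, so $U_j\ge-Cr^{j-i}$ for $i\le j\le k$. Summing gives $\theta_k\le R+Ca$. The lower bound is symmetric.

(b) The entry of lag $j$ in $g^{(k)}-\gamma_k(\theta_k)$ is $O(aj)$ for $j\le k$ and $O(1)$ for $j>k$. The norm of this difference is thus $O(a+r^k)$. Apply (A.3).

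(c) Replace each gradient $\theta_j-\xi_j$, $0\le j\le k$, by $-\xi_j^0$. The resulting update has mean zero by symmetry. By (A.3), which is uniform in $\delta$, it differs from $U_k$ by at most

$$C\min\{1,\ (ak+\lambda(1+|w|_\infty))/|\xi_k^0|\}.$$

The expectation of this quantity tends to zero, because $\xi_k^0$ has a bounded density. ∎

Put

$$x_k:=\theta_k-\bar\theta,\quad M_k:=\mathbb E[x_k],\quad S_k:=\mathbb E[x_k^2],\quad y_k:=\mathbb E[x_k^4]^{1/4},\quad e_k:=\mathbb E[\theta_k^2].$$

**Lemma A.5.** *Let $\lambda$ and $a$ be small, let $0\le\alpha_k\le a$, and put $t_k:=\sum_{j<k}\alpha_j$. Then*

$$y_k^2\le C\big(a+x_0^2\exp(-\kappa t_k)\big),\tag{A.7}$$

$$M_{k+1}=(1-c\alpha_k)M_k+\alpha_kO(a+r^k+y_k^2).\tag{A.8}$$

*If $\alpha_k\equiv\alpha=a$, then also*

$$S_{k+1}=(1-2c\alpha)S_k+\alpha^2\tau+\alpha\,O\big(y_k^3+(\alpha+r^k)y_k+\alpha^2+\alpha(k+1)r^k\big).\tag{A.9}$$

*Proof.* By Lemma A.4(a), $|\theta_k|\le R+1$. Set $\theta_i:=\theta_0$ for $i<0$. Since $\theta_i$ is independent of $\xi_i,\dots,\xi_k$, we have $\mathbb E[x_i^n\Delta_{k,i}(\theta_i)]=0$. For $n\in\{0,1,3\}$, Lemma A.2(b) therefore gives

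$$
\begin{aligned}
\mathbb E[x_k^n(U_k-\Phi(\theta_k))]={}&\mathbb E[x_k^n(U_k-u_k(\theta_k))]+\sum_{i\le k}\mathbb E\big[x_k^n(\Delta_{k,i}(\theta_k)-\Delta_{k,i}(\theta_i))\big]+B_n,\\
B_n:={}&\sum_{i\le k}\mathbb E[(x_k^n-x_i^n)\Delta_{k,i}(\theta_i)].
\end{aligned}
$$

We have $|\theta_k-\theta_i|\le Ca(k-i)$. Hölder's inequality and Lemmas A.2 and A.4(b) yield

$$\mathbb E[x_k^nU_k]=\mathbb E[x_k^n\Phi(\theta_k)]+B_n+O((a+r^k)y_k^n).\tag{A.10}$$

**First moment.** Here $B_0=0$ and $\Phi(\theta_k)=cx_k+O(x_k^2)$. This proves (A.8).

**Fourth moment.** From $|x_k^3-x_i^3|\le Ca(k-i)(x_k^2+a^2(k-i)^2)$, we get $|B_3|\le Ca(y_k^2+a^2)$. Expand $(x_k-\alpha_kU_k)^4$ and use (A.4) and (A.10):

$$y_{k+1}^4\le(1-4\kappa\alpha_k)y_k^4+C\alpha_k\big((a+r^k)y_k^3+ay_k^2+a^3\big).$$

Using $y_k\le C$, $y_k\le|x_0|+Cak$, and Young's inequality, we obtain

$$y_{k+1}^4\le(1-2\kappa\alpha_k)y_k^4+C\alpha_k\big(a^2+r^k(|x_0|+ak)^3\big).$$

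For small $a$, we have $r\exp(2\kappa a)\le\sqrt r$. Iteration then gives

$$y_k^4\le Ca^2+\exp(-2\kappa t_k)\big(x_0^4+Ca(|x_0|+a)^3\big),$$

which implies (A.7).

**Second moment.** We have

$$B_1=-\alpha\sum_{l=0}^{k-1}\sum_{i\le l}\mathbb E[U_l\Delta_{k,i}(\theta_i)].$$

Replace $U_l$ by $u_l(\bar\theta)$; their difference has $L^2$ norm $O(\alpha+r^l+y_l)$. Replace $\Delta_{k,i}(\theta_i)$ by $\Delta_{k,i}(\bar\theta)$; their difference has $L^2$ norm $O(r^{k-i}y_i)$. Both $y_l$ and $y_i$ are at most $y_k+C\alpha(k-i)$. Finally, extend the outer sum to $l<0$, at a cost of $O(\alpha r^k)$. By (A.6),

$$B_1=-\alpha\sum_{l<k}\mathbb E[u_l(\bar\theta)u_k(\bar\theta)]+\alpha\,O(\alpha+y_k+(k+1)r^k).$$

Also,

$$\mathbb E[U_k^2]=\mathbb E[u_k(\bar\theta)^2]+O(\alpha+r^k+y_k),\qquad\mathbb E[x_k\Phi(\theta_k)]=cS_k+O(y_k^3).$$

Substituting these and (A.10) into $S_{k+1}=S_k-2\alpha\mathbb E[x_kU_k]+\alpha^2\mathbb E[U_k^2]$ proves (A.9). ∎

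**Lemma A.6.** *There is a constant $A_2$ such that the following holds for $w\in[0,1]^N$, small $\lambda$, and a constant learning rate $\alpha>0$.*

(a) *If $\alpha\ge A_2\lambda^2$, then $\mathrm{VI}(K)\ge\lambda^2/2$ for all $K$.*

(b) *If $\alpha\le A_2\lambda^2$, put $\bar w:=\bar\theta/\lambda$, $q:=1-c\alpha$, and $\nu:=\alpha\tau/(2c\lambda^2)$. Then*

$$\frac{e_k}{\lambda^2}=\big(\bar w+(1-\bar w)q^k\big)^2+\nu(1-q^{2k})+O\Big(\sqrt\lambda\,\big(\nu+\exp(-\kappa\alpha k/2)\big)\Big).\tag{A.11}$$

*Proof.* Conditioning on the past gives $\mathbb E[\hat m_k^2]\ge(1-\beta_1)^2\operatorname{Var}\xi_k\ge1/C$. Lemma A.4(a) gives $\sqrt{\hat v_k}+\delta\le C(1+\alpha)$. Thus

$$e_k+e_{k+1}\ge\tfrac12\alpha^2\mathbb E[U_k^2]\ge\frac{\alpha^2}{C(1+\alpha)^2}.$$

So there is a constant $A_1$ such that $e_k+e_{k+1}\ge3\lambda^2$ whenever $\alpha\ge A_1\lambda$. Since $e_0=\lambda^2$, summing gives $\mathrm{VI}(K)\ge\lambda^2$ in this case.

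Now let $\alpha\le A_1\lambda$. We have $\bar\theta,x_0=O(\lambda)$ and $y_k\le C\lambda(k+1)$. With (A.7), the recursions become

$$
\begin{aligned}
M_{k+1}&=(1-c\alpha)M_k+\alpha\,O\big(\alpha+r^k+\lambda^2\exp(-\kappa\alpha k)\big),\\
S_{k+1}&=(1-2c\alpha)S_k+\alpha^2\tau+\alpha\,O\big(\alpha\sqrt\lambda+\lambda(k+1)r^k+\lambda^3\exp(-\kappa\alpha k)\big).
\end{aligned}\tag{A.12}
$$

(a) We have $e_k=\bar\theta^2+2\bar\theta M_k+S_k$ and $\bar\theta M_k+S_k=\mathbb E[\theta_kx_k]\le2e_k+\bar\theta^2$. Hence, for small $\lambda$,

$$e_{k+1}\ge(1-4c\alpha)e_k+\tfrac12\alpha^2\tau-C\alpha\lambda^2-C\alpha\lambda(k+1)r^k.$$

Choose $A_2$ so that $\alpha\tau/2-C\lambda^2\ge4c\lambda^2$ for $\alpha\ge A_2\lambda^2$. For such $\alpha$,

$$(\lambda^2-e_{k+1})_+\le(\lambda^2-e_k)_++C\lambda^2(k+1)r^k.$$

Fix $k_1$ so that the last terms, summed over $k\ge k_1$, total at most $\lambda^2/4$. For $k\le k_1$ and small $\lambda$, Lemma A.4(c) gives $e_k\ge(\mathbb E[\theta_k])^2\ge3\lambda^2/4$. Thus $e_k\ge\lambda^2/2$ for all $k$.

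(b) Solving (A.12), with $c\ge\kappa$, gives

$$
\begin{aligned}
M_k&=x_0q^k+O\big(\alpha+\lambda^2\exp(-\kappa\alpha k/2)\big),\\
S_k&=\lambda^2\nu+(x_0^2-\lambda^2\nu)(1-2c\alpha)^k+O\big(\alpha\sqrt\lambda+\lambda^3\exp(-\kappa\alpha k/2)\big).
\end{aligned}
$$

Moreover, $|(1-2c\alpha)^k-q^{2k}|\le kc^2\alpha^2q^{2k-2}\le C\alpha$. Substitute into $e_k=\bar\theta^2+2\bar\theta M_k+S_k$, and use $x_0=\lambda(1-\bar w)$, $\nu\le C$, and $\alpha/\lambda^2\le C\nu$. ∎

### A.2 Constant learning rate

*Proof of Theorem 3.1(i).* Put $W:=1$. For $w\in[0,W]^N$, let $F_b(K;w)$ be the minimum of $\mathrm{VI}(n)$ over $n\in[K]$, $\alpha\in[0,A_2\lambda^2]$, and $h\in\mathcal H$.

The iterates are bounded and depend continuously on the parameters whenever $\theta_0\ne\xi_0$, which holds almost surely. By dominated convergence, $\mathrm{VI}(n)$ is continuous in $(\alpha,h,w)$. So the minimum is attained and is continuous in $w$. Since $\alpha=0$ gives $\mathrm{VI}=\lambda^2>\epsilon$, Lemma A.6(a) shows that

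$$K_{\rm const}(b)=\min\{K:F_b(K;w)\le\epsilon\}.$$

We prove three properties for small $\lambda$.

**(P1) If $w_b=0$, then $F_b(K;w)<\epsilon$ for $K\ge C/\epsilon-1$.**

Use $h=h_0$, so that $\bar\theta=O(\lambda^2W^2)$. Use $\alpha=a_*\lambda^2$ with a small constant $a_*$. By (A.7) and $e_k\le2\bar\theta^2+2y_k^2$,

$$\mathrm{VI}(K)\le C\lambda^4W^4+Ca_*\lambda^2+\frac{C}{a_*K}.$$

The first two terms are each at most $\rho\lambda^2/4=\epsilon/4$ when $a_*$ and $\lambda$ are small. This proves (P1).

**(P2) If $w_b=W$, then $F_b(K;w)\ge\lambda^2/4>\epsilon$ for all $K$.**

By (A.4), $\bar w\ge39/40$. The claim follows from (A.11).

**(P3) If $F_b(K;w)\le\epsilon$, then $F_b(K+1;w)<F_b(K;w)$.**

Suppose not, and let $(n,\alpha,h)$ attain $F_b(K;w)$. Then $\alpha>0$. Also $e_{n+1}\ge\mathrm{VI}(n)$, since otherwise one more step would lower $\mathrm{VI}$.

Put $P_i:=n^{-1}\sum_{k=1}^nq^{ik}$ for $i=1,2$. Both $P_1$ and the average of $\exp(-\kappa\alpha k/2)$ over $k\in[n]$ are within constant factors of $1/(1+\alpha n)$. Thus (A.11) gives

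$$\frac{\mathrm{VI}(n)}{\lambda^2}=\bar w^2+2\bar w(1-\bar w)P_1+(1-\bar w)^2P_2+\nu(1-P_2)+O\big(\sqrt\lambda(\nu+P_1)\big).\tag{A.13}$$

As $\rho\le1/100$, the explicit terms sum to at most $1/64$. Since $P_2\ge P_1^2$, we get $\bar w+(1-\bar w)P_1\le1/8$, that is, $(1-\bar w)(1-P_1)\ge7/8$. Together with (A.4) and $\nu(1-P_2)\le1/64$, this yields

$$-\tfrac1{40}\le\bar w\le\tfrac18,\qquad P_2\le P_1\le\tfrac16,\qquad\nu\le\tfrac1{50}.$$

The arithmetic–geometric mean inequality gives $q^{n+1}\le P_1^2$. Since $q\ge1/2$, we also have $P_2/P_1=q(1+q^n)/(1+q)\ge1/3$. Subtracting (A.11) from (A.13),

$$
\begin{aligned}
0\ge\frac{\mathrm{VI}(n)-e_{n+1}}{\lambda^2}
&\ge2\bar w(1-\bar w)(P_1-q^{n+1})+\big((1-\bar w)^2-\nu\big)(P_2-q^{2n+2})-C\sqrt\lambda(\nu+P_1)\\
&\ge\Big(-\tfrac{41}{800}+\big(\tfrac{49}{64}-\tfrac1{50}\big)\big(\tfrac13-\tfrac1{216}\big)\Big)P_1-C\sqrt\lambda(\nu+P_1)\\
&\ge\tfrac16P_1-C\sqrt\lambda(\nu+P_1).
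\end{aligned}
$$

Hence $P_1\le C\sqrt\lambda\,\nu$, and (A.13) equals $\bar w^2+\nu(1+O(\sqrt\lambda))$.

Now replace $\alpha$ by $\alpha/2$. This leaves $\bar w$ unchanged, halves $\nu$, and changes $P_1$ by at most a constant factor. So (A.13) becomes $\bar w^2+\frac\nu2(1+O(\sqrt\lambda))$, which is strictly smaller. This contradicts optimality and proves (P3).

**Choice of $w$.** We use the Poincaré–Miranda theorem [10]: continuous functions $G_1,\dots,G_d$ on $[0,W]^d$ have a common zero if, for each $i$, $G_i\le0$ on $\{w_i=0\}$ and $G_i\ge0$ on $\{w_i=W\}$.

If $K_b=\infty$, fix $w_b=W$. By (P2), the precision is then never reached with batch size $b$. In the remaining coordinates, apply the theorem to

$$G_b(w):=F_b(K_b-1;w)+F_b(K_b;w)-2\epsilon.$$

The sign conditions are (P1) and (P2). At a common zero, $F_b(K_b-1;w)\le\epsilon$ is impossible, because (P3) would give $G_b(w)<0$. Therefore

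$$F_b(K_b;w)<\epsilon<F_b(K_b-1;w),\tag{A.14}$$

and the number of steps is exactly $K_b$. No smallness condition on $\lambda$ involved the targets $K_b$. ∎

### A.3 Learning rate schedules

*Proof of Theorem 3.1(ii).* Define $F_b(K;w)$ as before, with the minimum now taken over schedules in $[0,A\lambda]^K$. It is again attained and continuous in $w$. The proof of (P1) applies for any fixed $W$. It suffices to choose $W$ so that (P2) holds, and to prove (P3).

For (P2), let $w\in[0,W]^N$ and $w_b=W$. By (A.4), $\bar\theta\ge\lambda W/2$ for every $h\in\mathcal H$. For small $\lambda$, (A.7) with $a=A\lambda$ gives $y_k^2\le C\lambda$, with $C$ independent of $W$. By (A.8),

$$\mathbb E[\theta_{k+1}]\ge(1-c\alpha_k)\mathbb E[\theta_k]+\alpha_k\big(c\lambda W/2-C\lambda-Cr^k\big).$$

Choose $W:=2+2C/\kappa$. Then

$$(\lambda-\mathbb E[\theta_{k+1}])_+\le(\lambda-\mathbb E[\theta_k])_++CA\lambda r^k.$$

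Fix $k_1$ so that the last terms, summed over $k\ge k_1$, total at most $\lambda/4$. Lemma A.4(c) gives $\mathbb E[\theta_k]\ge3\lambda/4$ for $k\le k_1$ and small $\lambda$. Thus $\mathbb E[\theta_k]\ge\lambda/2$ for all $k$, which proves (P2).

For (P3), take a horizon $n\le K$, a schedule, and an $h$ attaining $F_b(K;w)\le\epsilon$. Lemma A.4(c) gives $e_1\ge\lambda^2/4>\mathrm{VI}(n)$. Hence the smallest term $e_j$ among $e_1,\dots,e_n$ is strictly less than $\mathrm{VI}(n)$. Set $\alpha_j=\dots=\alpha_n=0$. For this new schedule, the measure at horizon $n+1$ is at most

$$\frac{nF_b(K;w)+e_j}{n+1}<F_b(K;w).$$

The choice of $w$ in Section A.2 now gives (A.14). ∎

### A.4 Finite training sets

*Proof of Theorem 3.1(iii).* Almost surely, the empirical distributions converge weakly to $\mu$ and their means converge to $\theta^\star$. Fix such a sequence. Using quantile functions, couple the samples drawn by Adam so that they converge almost surely to samples from $\mu$.

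Under $\mu$, the first gradient is nonzero almost surely. The continuity argument of Section A.2 therefore shows that $\mathrm{VI}(K)$ converges for every $K\le\max_bK_b$, uniformly over $\mathcal H$ and over compact sets of learning rates. Hence the strict inequalities (A.14) hold for all large $n$. This settles the case of schedules.

For constant learning rates, we must also exclude large $\alpha$. We have $U_0=(\theta_0-\xi_0)/(|\theta_0-\xi_0|+\delta)$, so $\mathbb E[U_0^2]$ is bounded below uniformly in $h$, $b$, and large $n$. Since

$$K\cdot\mathrm{VI}(K)\ge\tfrac12\alpha^2\mathbb E[U_0^2]-\lambda^2,$$

there is an $\alpha_{\max}$ beyond which $\mathrm{VI}(K)>\epsilon$ for all $K\le\max_bK_b$. On $[A_2\lambda^2,\alpha_{\max}]$, the same inequality follows from Lemma A.6(a) and uniform convergence. ∎

### A.5 SGD, Momentum, and large batches

*Proof of Proposition 3.1.* (i) The error $\theta_k-\theta^\star$ is a linear combination of $\theta_0-\theta^\star$ and the independent centered variables $\xi_j-\theta^\star$. The coefficients are deterministic and do not depend on $b$. Hence $\mathrm{VI}(K)=P+Q\sigma^2/b$, with $P,Q\ge0$ independent of $b$. Parameters that reach the precision with batch size $b$ therefore also reach it with every larger batch size.

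(ii) Take $\delta=0$ and the learning rate $\alpha=|\theta_0-\theta^\star|$. If $|\xi_0-\theta^\star|<\alpha$, then $\theta_1=\theta^\star$. Otherwise $|\theta_1-\theta^\star|\le2\alpha$. Chebyshev's inequality gives $\mathrm{VI}(1)\le4\sigma^2/b\le\epsilon$. ∎
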